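# Sharp Thresholds for Majority Illusions in Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

*A network is in Majority-majority illusion when most agents see the globally rarer opinion as the majority among their neighbors. We show that in two broad families of random networks, isolated nodes are the only obstacle to this illusion. In every sparse random graph with independent, individually unlikely edges and a limiting share of isolated nodes below one half, a coloring that uses only each node's degree and expected degree produces it with probability tending to 1. In Erdős–Rényi graphs the degree alone suffices, exactly when the mean degree exceeds $\ln 2$. We also give a counterexample to a 0-law recently stated for these graphs. In continuum scale-free percolation with finite mean degree, the same threshold on isolated nodes holds for colorings that inspect a bounded neighborhood. Finally, for biased i.i.d. colorings we find the optimal worst-case rate at which the illusion becomes unlikely.*

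## 1 Introduction

**Table 1.** When some coloring of the given kind produces an `Mm` illusion with probability tending to 1. Here $C$ is the limiting expected degree. If an inequality is strictly reversed, then with probability tending to 1 no coloring at all produces the illusion.

| Graphs | A node's color depends on | Condition | Result |
|---|---|---|---|
| Erdős–Rényi, mean degree $c$ | its degree | $c>\ln 2$ | Cor. 3.7 |
| Chung–Lu | its degree | $\mathbb E e^{-C}<\frac12$ | Th. 3.6 |
| Sparse independent-edge | its degree and expected degree | $\mathbb E e^{-C}<\frac12$ | Th. 3.5 |
| Continuum scale-free percolation | a bounded neighborhood | $\lambda>\lambda_c$ | Th. 3.9 |

People often judge how common an opinion is by looking at their friends. An agent whose friends mostly hold the globally rarer of two opinions is under *majority illusion* [2]. If this happens to more than half of the agents, the network is in *Majority-majority* (`Mm`) illusion [3].

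Venema-Los, Christoff, Donderwinkel and Grossi [1] began the study of this event in large random networks. They show that it is unlikely under biased i.i.d. colorings when few pairs of nodes are within distance 2. For degree-based colorings they report a contrast: the probability tends to 0 in Erdős–Rényi graphs, and to 1 in continuum scale-free percolation (CSFP) for one choice of parameters. They leave the full parameter range open. We ask how far such 0-laws can extend: *which random networks are protected against the illusion by their structure?*

An isolated node sees no majority, so a network in which most nodes are isolated is protected. For the models below, we prove that nothing else gives protection.

**Contribution.** Our main result, Theorem 3.5, covers all sparse graphs with independent and individually unlikely edges, whatever their community structure or degree correlations. The contrast reported in [1] is therefore not a property of the two graph models. In fact, the 0-law [1, Th. 3.5] fails even for the coloring used there (Proposition 3.8).

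For CSFP we determine the whole parameter range, apart from its boundary, in which some local coloring produces the illusion (Theorem 3.9). For i.i.d. colorings, the proof in [1] bounds the probability by $O(\eta)$, where $\eta$ is the proportion of pairs within distance 2. We improve this to $2e^{-I(p)/\eta}$ and show that the constant $I(p)$ is optimal (Theorem 3.2).

**Related work and modeling choices.** The closest work is [1], whose setting we adopt. Lerman, Yan and Wu [2] estimate the share of agents under illusion by a binomial formula. Their simulations find a weak effect in Erdős–Rényi-type graphs with minorities of up to 20%. Hazra, den Hollander and Parvaneh [4] study the related friendship paradox in sparse random graphs. The existence of illusions in fixed graphs is studied in [3], and its complexity in [5, 6].

Some assumption on the graph is needed, since 2-regular graphs have no isolated nodes and admit no `Mm` illusion [3]. The main difficulty is ties. The friendship paradox biases what agents see, but it must also outweigh the loss of every agent who sees a tie. Near the threshold, almost half of the agents are lost through isolation alone.

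## 2 Preliminaries

### 2.1 Graphs and Majority Illusions

Graphs are simple, and each node is red or blue. A node *sees red* if strictly more than half of its neighbors are red, and similarly for blue.

**Definition 1** ([1, 3]). A colored graph is in *`Mm` illusion* if one color has a strict global majority and more than half of the nodes see the other color.

In our constructions, blue is the global majority. We write w.h.p. for "with probability tending to 1 as $n\to\infty$". Poisson and binomial variables appearing in the same formula are independent.

### 2.2 Large Random Graphs

**Random network models.** Let $\boldsymbol G_n$ have nodes $1,\dots,n$, with each edge $ij$ present independently with probability $p_{ij}$. These probabilities may depend on $n$, and $p_{ii}=0$. The expected degree of node $i$ is $c_i=\sum_j p_{ij}$.

**Definition 2.** The sequence $(\boldsymbol G_n)$ is a *sparse independent-edge sequence* with limit $C$ if

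1. the expected degree of a uniformly chosen node converges in distribution to $C$, and $\frac1n\sum_i c_i\to\mathbb E C\in(0,\infty)$;
2. $\frac1n\sum_{i,j}p_{ij}^2\to0$.

It is *uncorrelated* if, in addition, every bounded continuous function $h$ satisfies
$$\frac1n\sum_i\Big|\sum_j p_{ij}h(c_j)-c_i\frac{\mathbb E[Ch(C)]}{\mathbb EC}\Big|\to0 .$$

Condition 1 makes the expected degrees uniformly integrable. Condition 2 says that a typical edge is individually unlikely. Both hold in every stochastic block model with fixed block proportions and edge probabilities $\kappa_{ab}/n$, not all zero.

Two families are uncorrelated (Appendix A.2):

- All sequences with constant $C$. These include the Erdős–Rényi graphs $\boldsymbol G_{n,c/n}$, and percolation with probability $c/\Delta$ on any $\Delta$-regular graphs with $\Delta\to\infty$.
- Chung–Lu graphs, where $p_{ij}=\min\{1,w_iw_j/\sum_k w_k\}$ and the weights $w_i$ satisfy condition 1 in place of the $c_i$.

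The nodes of CSFP form a unit-rate Poisson process in $[0,n]^d$. They carry independent weights with $\mathbb P(W>w)=w^{-\beta}$ for $w\ge1$. Nodes at distance $r$ with weights $w,w'$ are joined independently with probability $1-\exp(-\lambda ww'/r^\alpha)$. We assume $\alpha>d$ and $\tau:=\alpha\beta/d>1$, which is the range of finite mean degree. The graphs then converge locally in probability to the same model on $\mathbb R^d$, with a root $o$ added at the origin [7]. That is, the share of nodes whose $r$-ball has any given shape converges in probability to the probability of that shape at $o$.

The integral of $1-\exp(-a/\|x\|^\alpha)$ over $\mathbb R^d$ is $v_d\Gamma(1-d/\alpha)a^{d/\alpha}$, where $v_d$ is the volume of the unit ball. So, given its weight $W$, the root has a Poisson degree with mean $\sigma W^{d/\alpha}$, and
$$\mathbb P(o\text{ is isolated})=\tau\int_1^\infty e^{-\sigma u}u^{-\tau-1}\,du,\qquad \sigma=\frac{\tau}{\tau-1}\,v_d\,\Gamma\!\Big(1-\frac d\alpha\Big)\lambda^{d/\alpha}. \tag{1}$$
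This probability decreases strictly and continuously from 1 to 0 as $\lambda$ grows. Let $\lambda_c=\lambda_c(d,\alpha,\beta)$ be the value at which it equals $\frac12$.

**Random colorings.** The i.i.d. coloring $\gamma_p$ makes each node red with probability $p$. A *degree rule* $f$ colors the nodes independently given the graph, making node $i$ blue with probability $f(c_i,\deg i)$. If $f$ ignores $c_i$, it is *degree-based* in the sense of [1].

An example is the *threshold coloring* with real parameter $z\ge0$:
$$f_z(k)=\min\{1,\max\{0,z-k\}\}.$$
Degrees below $\lfloor z\rfloor$ are blue, degrees above it are red, and a coin decides at $\lfloor z\rfloor$.

In a *local coloring*, nodes receive independent uniform labels. Each color is a fixed function of the node's labeled $r$-ball, with $r$ independent of $n$. Such a coloring sees neither positions nor weights.

In CSFP, under a local coloring, the shares of nodes that are red and that see red converge in probability to the corresponding probabilities at $o$. Indeed, their conditional means given the graph converge by local convergence. Their conditional variances are at most the proportion of pairs within distance $2r+2$, which tends to 0 in probability (compare [1, Prop. 3.3]).

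## 3 Majority Illusions in Large Random Graphs

Section 3.1 explains the main idea. Section 3.2 treats i.i.d. colorings, Section 3.3 degree rules, and Section 3.4 local colorings of CSFP. Auxiliary proofs are in Appendix A.

### 3.1 Proof Strategy

Suppose that each neighbor of a node were blue with probability $b<\frac12$. We let the node choose its own color by simulating the resulting vote, so that being red is exactly as likely as seeing red would be. The simulated red votes come from the node's real edges, while the simulated blue votes are invented.

A node that is observed as somebody's neighbor has one extra edge, and this edge can only add a red vote. We show that this pushes its probability of being blue strictly below $b$. Seeing red is then more likely than being red, and we tune $b$ so that one half lies between the two probabilities.

The comparison rests on a classical form of Condorcet's jury theorem.

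**Lemma 3.1.** *For $k\ge1$ and $b\le\frac12$,*
$$\mathbb P(\operatorname{Bin}(k,b)>k/2)+\tfrac12\,\mathbb P(\operatorname{Bin}(k,b)=k/2)\le b .$$

*Proof.* Let $\xi\in\{0,1\}^k$ have independent Bernoulli$(b)$ entries. Let $m(\xi)$ be its majority value, with $m=\frac12$ at a tie. We need $\mathbb E[m(\xi)-\xi_1]\le0$. Complementing all entries changes the sign of $m(\xi)-\xi_1$, so the tied vectors cancel. In every other complementary pair, the vector with fewer ones is at least as likely as the other and has $m(\xi)-\xi_1\le0$. ∎

### 3.2 The Independent Identical Coloring Case

Let $\eta(G)$ be the proportion of ordered pairs of nodes, including equal ones, at distance at most 2. By [1, Th. 3.1], illusions become unlikely when $p\ne\frac12$ and $\eta\to0$. We determine the worst-case speed. By symmetry, we take $0<p<\frac12$.

**Theorem 3.2.** *Let $I(p)=\frac{1-2p}{4}\ln\frac{1-p}{p}$.*

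*(a) Under $\gamma_p$, any graph $G$ is in `Mm` illusion with probability at most $2e^{-I(p)/\eta(G)}$.*

*(b) If $\eta_n\to0$ and $n\eta_n\to\infty$, there are $n$-node graphs with $\eta(G_n)\sim\eta_n$ for which this probability is $e^{-(I(p)+o(1))/\eta_n}$.*

We follow the Hölder-inequality approach to dependent sums (see [8]), using two known results.

- *Finner's inequality* [9]. Let $F_v\ge0$ be functions of independent variables, and let $r_v\ge1$. Suppose that for each variable, the sum of $1/r_v$ over the functions that use it is at most 1. Then $\mathbb E\prod_v F_v\le\prod_v(\mathbb EF_v^{r_v})^{1/r_v}$.
- *The Kearns–Saul inequality* [10]. If $X$ is Bernoulli$(p)$, then $\mathbb Ee^{t(X-p)}\le e^{t^2/(4\varphi)}$ for all $t$, where $\varphi=\frac1{1-2p}\ln\frac{1-p}p$.

*Proof.* (a) Let $G$ have $n$ nodes, and let $X_v$ indicate that $v$ sees red. By Lemma 3.1, $\mathbb EX_v\le p$. Let $r_v$ count the nodes within distance 2 of $v$, so that $\sum_v r_v=\eta n^2$. The color of $u$ affects $X_v$ only if $v$ is adjacent to $u$, and then $r_v\ge\deg u$. Finner's inequality therefore applies. For $t\ge0$, the two results give
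$$\mathbb E\exp\Big(t\sum_v(X_v-p)\Big)\le\prod_v e^{t^2r_v/(4\varphi)}=e^{t^2\eta n^2/(4\varphi)} .$$
Markov's inequality with the best $t$ yields
$$\mathbb P\Big(\sum_vX_v>n/2\Big)\le e^{-\varphi(1/2-p)^2/\eta}=e^{-I(p)/\eta}.$$
The same calculation for the colors themselves shows that red is the global majority with probability at most $e^{-I(p)n}\le e^{-I(p)/\eta}$. An illusion requires one of these two events.

(b) Take $k=\lceil1/(4\eta_n)\rceil$ disjoint stars with $\lfloor n/(2k)\rfloor$ leaves each. Join the other nodes in pairs, leaving at most one over. Since $k\to\infty$ and $k=o(n)$, we have $\eta(G_n)\sim1/(4k)\sim\eta_n$.

Fix $0<\delta<p$. At least $(1-p+\delta)k$ centers are red with probability
$$\exp\big(-k\,[\mathrm{KL}(1-p+\delta\,\|\,p)+o(1)]\big),$$
where KL is the binary relative entropy. Given this event, w.h.p. blue is the global majority and $(p+o(1))n/2$ paired nodes see red. Together with the leaves, at least $(1+\delta+o(1))n/2$ nodes then see red. Let $\delta\to0$ and use $\mathrm{KL}(1-p\,\|\,p)=4I(p)$. Part (a) gives the matching upper bound. ∎

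### 3.3 The Degree-Based Coloring Case

#### 3.3.1 Graphs with independent edges

Consider a node with $\operatorname{Poisson}(c)$ neighbors, each independently blue with probability $b$. It fails to see red with probability
$$\ell(c,b)=\mathbb P\big(\operatorname{Poisson}(bc)\ge\operatorname{Poisson}((1-b)c)\big)=\sum_{k\ge0}\frac{e^{-c}c^k}{k!}\,\mathbb P(\operatorname{Bin}(k,b)\ge k/2).$$
The binomial probability is nondecreasing and $k$-Lipschitz in $b$, and it equals $b$ when $k=1$. Hence, for $b'\le b$,
$$ce^{-c}(b-b')\le\ell(c,b)-\ell(c,b')\le c\,(b-b'). \tag{2}$$

For a degree rule $f$, define
$$a(c)=\mathbb Ef(c,\operatorname{Poisson}(c)),\qquad a^+(c)=\mathbb Ef(c,1+\operatorname{Poisson}(c)),\qquad b_i=\frac1{c_i}\sum_jp_{ij}\,a^+(c_j),$$
with $b_i=0$ if $c_i=0$. In the limit, $a$ is the probability that a node is blue, and $a^+$ is that probability for a node reached along an edge. The next lemma is a standard Poisson approximation, proved in Appendix A.1.

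**Lemma 3.3.** *In a sparse independent-edge sequence colored by a fixed degree rule, both*
$$\frac1n\#\{i\text{ blue}\}-\frac1n\sum_ia(c_i)\qquad\text{and}\qquad\frac1n\#\{i\text{ does not see red}\}-\frac1n\sum_i\ell(c_i,b_i)$$
*tend to 0 in probability.*

We now define the coloring described in Section 3.1.

**Definition 3** (Mock-election coloring). Fix $0<b<\frac12$. A node with expected degree $c$ and degree $k$ draws $\operatorname{Bin}(k,1-b)$ red votes and, independently, $\operatorname{Poisson}(bc)$ blue votes. It is red if it draws strictly more red votes than blue votes, and blue otherwise.

As in [1], the probability of being red increases with the degree. We write $a_b$ and $a_b^+$ for the two functions associated with this rule.

**Lemma 3.4.** *For all $c>0$ and $0<b<\frac12$, we have $a_b(c)=\ell(c,b)$ and $a_b^+(c)<b$.*

*Proof.* If the degree is $\operatorname{Poisson}(c)$, the numbers of blue and red votes are independent variables $X\sim\operatorname{Poisson}(bc)$ and $Y\sim\operatorname{Poisson}((1-b)c)$. This proves the equality.

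One more edge adds a red vote with probability $1-b$. It changes the outcome only if $X=Y$, so
$$a_b^+(c)=\mathbb P(X>Y)+b\,\mathbb P(X=Y).$$
Condition on $X+Y=k$, so that $X\sim\operatorname{Bin}(k,b)$. For $k=0$, the conditional value of the right-hand side is $b$. For $k\ge1$, it is at most $b$ by Lemma 3.1, because $b<\frac12$. For $k=2$, it equals $b^2(3-2b)<b$, and this case has positive probability. ∎

The bound on $a_b^+(c)$ does not depend on $c$. This is why it will not matter which nodes tend to be joined to which.

**Theorem 3.5.** *Let $(\boldsymbol G_n)$ be a sparse independent-edge sequence with limit $C$.*

*(a) If $\mathbb Ee^{-C}<\frac12$, there is a $b\in(0,\frac12)$, depending only on the law of $C$, such that the mock-election coloring puts $\boldsymbol G_n$ in `Mm` illusion w.h.p.*

*(b) If $\mathbb Ee^{-C}>\frac12$, then w.h.p. no coloring puts $\boldsymbol G_n$ in `Mm` illusion.*

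*Proof.* By Lemma 3.3 with $f(c,k)=\mathbf 1_{\{k=0\}}$, the share of isolated nodes converges in probability to $\mathbb Ee^{-C}$. This proves (b).

For (a), put $L(b)=\mathbb E\,\ell(C,b)$. By (2), $L$ is continuous and strictly increasing. We have $L(0)=\mathbb Ee^{-C}<\frac12$. Also $L(\frac12)>\frac12$, by symmetry and because ties have positive probability. So $L(b_0)=\frac12$ for some $b_0\in(0,\frac12)$.

The function
$$g(b)=\mathbb E\big[C\,(b-a_b^+(C))\big]$$
is positive on $(0,\frac12)$ by Lemma 3.4, and continuous by dominated convergence. Put $\delta=g(b_0)/4$, and choose $K$ with $\mathbb E[C\mathbf 1_{\{C\ge K\}}]\le\delta$. Then fix $b\in(b_0,\frac12)$ so close to $b_0$ that
$$g(b)\ge2\delta\qquad\text{and}\qquad\tfrac12<L(b)<\tfrac12+e^{-K}\delta .$$
By Lemmas 3.3 and 3.4, the share of blue nodes converges in probability to $L(b)>\frac12$.

It remains to count the nodes that see red. Lemma 3.4 gives $b_i\le b$ for every $i$. Since $p_{ij}=p_{ji}$,
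$$\frac1n\sum_ic_i(b-b_i)=\frac1n\sum_jc_j\big(b-a_b^+(c_j)\big)\longrightarrow g(b)\ge2\delta .$$
Nodes with $c_i\ge K$ contribute at most $\delta+o(1)$ to the left-hand side. By (2),
$$\frac1n\sum_i\ell(c_i,b_i)\le\frac1n\sum_i\ell(c_i,b)-\frac{e^{-K}}n\sum_{i:\,c_i<K}c_i(b-b_i)\le L(b)-e^{-K}\delta+o(1).$$
The constant on the right is below $\frac12$. By Lemma 3.3, w.h.p. more than half of the nodes see red. ∎

#### 3.3.2 Erdős–Rényi and other uncorrelated graphs

In uncorrelated graphs, nodes need not know their expected degrees.

**Theorem 3.6.** *If a sparse independent-edge sequence is uncorrelated and $\mathbb Ee^{-C}<\frac12$, then some threshold coloring $f_z$ puts it in `Mm` illusion w.h.p.*

*Proof.* Given $C$, let $D\sim\operatorname{Poisson}(C)$. The identity $c\,\mathbb P(\operatorname{Poisson}(c)=k-1)=k\,\mathbb P(\operatorname{Poisson}(c)=k)$ shows that every degree rule satisfies
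$$\mathbb E[Ca^+(C)]=\mathbb E[Df(C,D)]. \tag{3}$$
Put $B(z)=\mathbb E[Df_z(D)]/\mathbb EC$. Since the sequence is uncorrelated, the rule $f_z$ has $\frac1n\sum_ic_i|b_i-B(z)|\to0$. By (2) and Lemma 3.3, the share of nodes that do not see red converges in probability to $L(B(z))$. The share of blue nodes converges in probability to $\mathbb Ef_z(D)$. Both limits are continuous in $z$, and the second increases strictly from 0 to 1.

Choose $z$ with $\mathbb Ef_z(D)=\frac12$. Let $f$ be the mock-election rule with the parameter $b_0$ of the previous proof, so that $\mathbb Ef(C,D)=\frac12$ as well. Pointwise,
$$(D-\lfloor z\rfloor)\big(f(C,D)-f_z(D)\big)\ge0 .$$
Taking expectations and using (3) and Lemma 3.4, we obtain
$$B(z)\le\frac{\mathbb E[Ca_{b_0}^+(C)]}{\mathbb EC}<b_0 .$$
Thus $L(B(z))<\frac12$. A small increase in $z$ preserves this inequality and raises the limiting blue share above $\frac12$. ∎

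**Corollary 3.7.** *There is a degree-based coloring that puts $\boldsymbol G_{n,c/n}$ in `Mm` illusion w.h.p. if and only if $c>\ln2$.*

*Proof.* Theorems 3.5(b) and 3.6 cover $c\ne\ln2$. For $c=\ln2$, the number of isolated nodes has mean $n/2+O(1)$ and variance of order $n$, and it is asymptotically normal [11]. So it exceeds $n/2$ with probability tending to $\frac12$. ∎

Theorem 3.5 of [1] concerns the coloring that makes a node of degree $k$ red with probability $\mathbb P(\operatorname{Poisson}(x_0)\le k)$. It asserts a 0-law for all integers $x_0>c$. Its proof gives a neighbor of the root the degree distribution $\operatorname{Poisson}(c)$, whereas the correct distribution is $1+\operatorname{Poisson}(c)$. The extra edge can reverse the conclusion.

**Proposition 3.8.** *For every sufficiently large integer $c$, this coloring with $x_0=c+1$ puts $\boldsymbol G_{n,c/n}$ in `Mm` illusion w.h.p.*

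*Proof.* Let $S$ be the difference of two independent $\operatorname{Poisson}(c)$ variables, and let $Z\sim\operatorname{Poisson}(1)$ be independent of $S$. In the limit $n\to\infty$, a node is red with probability $\mathbb P(S\le-Z)$, and a neighbor is red with probability $q=\mathbb P(S\le1-Z)$.

Let $h=\mathbb P(S=0)$. By Cauchy–Schwarz, $\mathbb P(S=j)\le h$ for all $j$. By the local central limit theorem, $\mathbb P(S=j)\sim h\sim(4\pi c)^{-1/2}$ for fixed $j$ as $c\to\infty$. Since $S$ is symmetric, $(\mathbb P(S\le j)-\frac12)/h$ tends to $j+\frac12$ and is at most $|j|+1$ in absolute value. Dominated convergence gives
$$\mathbb P(S\le-Z)=\tfrac12-\big(\tfrac12+o(1)\big)h,\qquad q=\tfrac12+\big(\tfrac12+o(1)\big)h .$$
So blue is the global majority for large $c$.

By Lemma 3.3, the limiting share that sees red is $\mathbb P(\operatorname{Poisson}(qc)>\operatorname{Poisson}((1-q)c))$. The difference of these two variables has mean $(1+o(1))\sqrt{c/(4\pi)}$ and variance $c$. As $c\to\infty$, this share therefore tends to $\Phi(1/(2\sqrt\pi))\approx0.61$, where $\Phi$ is the standard normal distribution function. ∎

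### 3.4 The Local Coloring Case

In CSFP the degrees of a node's neighbors are dependent, so the previous argument does not apply. We use the geometry instead.

**Theorem 3.9.** *Consider CSFP with $\alpha>d$ and $\alpha\beta>d$, and let $\lambda_c$ be defined by (1).*

*(a) If $\lambda<\lambda_c$, then w.h.p. no coloring produces an `Mm` illusion.*

*(b) If $\lambda>\lambda_c$, then some local coloring produces an `Mm` illusion w.h.p.*

*(c) If $\lambda>\lambda_c$ and $\mathbb P(\deg o\ge2)<\frac12$, a threshold coloring suffices. This covers all $\lambda$ in a nonempty interval $(\lambda_c,\lambda_1)$.*

We first find a coloring under which seeing red is more likely than being red. We then scale both probabilities down by turning whole regions blue, in the spirit of gerrymandering. The following lemma finds such regions from the graph alone. Its proof, in Appendix A.3, adapts the local partitioning method of Hassidim, Kelner, Nguyen and Onak [12]. A *boundary node* of a partition is a node with a neighbor in another part.

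**Lemma 3.10.** *For every $\varepsilon>0$, CSFP has a random partition with the following properties. Each node can determine its part from a labeled ball of bounded radius. The expected share of boundary nodes is at most $5\varepsilon+o(1)$.*

*Proof of Theorem 3.9.* Part (a) holds because w.h.p. more than half of the nodes are isolated.

Let $\lambda>\lambda_c$, and write $P_k=\mathbb P(\deg o=k)$, so that $P_0<\frac12$. Let $P_*$ be the probability that $o$ is a leaf whose neighbor has degree at least 3.

We claim that $P_*>0$. Consider the event that the component of $o$ is a star with three leaves, one of which is $o$. By the Mecke formula, its probability is an integral over the weight of $o$ and the positions and weights of three further points. The integrand is positive. Indeed, the four points span this star with positive probability, and the number of other points adjacent to them is Poisson with finite mean.

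Apply the threshold coloring $f_{1+u}$ with $0<u<1$. Isolated nodes are blue, leaves are blue with probability $u$, and all other nodes are red. The limiting red share is
$$R_u=1-P_0-uP_1 .$$
By Markov's inequality, a node of degree $k\ge1$ with $m$ adjacent leaves fails to see red with probability at most $um/\lceil k/2\rceil$. Sum this bound over the nodes. Every leaf contributes at most $u$, and at most $u/2$ if its neighbor has degree at least 3. The limiting share $F_u$ of nodes that see red therefore satisfies
$$F_u\ge R_u+uP_*/2 . \tag{4}$$

In case (c), $R_u=\frac12$ for some $u\in(0,1)$. By (4), a slightly larger $u$ gives $R_u<\frac12<F_u$, as required. At $\lambda=\lambda_c$ we have $\mathbb P(\deg o\ge2)=\frac12-P_1<\frac12$, so the interval exists by continuity.

For (b), choose $u>0$ so small that $R_u>\frac12$. By (4), there are $t\in(0,1)$ and $\varepsilon>0$ with
$$tR_u<\tfrac12<t(F_u-5\varepsilon).$$
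Take the partition of Lemma 3.10. Independently, each part keeps the coloring $f_{1+u}$ with probability $t$, and otherwise turns entirely blue. The coin can be tossed by the node with the least label in the part, so this coloring is local.

The limiting red share is $tR_u<\frac12$. A non-boundary node in a kept part sees the same colors as before. Hence the limiting share that sees red is at least $t(F_u-5\varepsilon)>\frac12$. ∎

## 4 Discussion and Conclusions

In the models of Table 1, the possibility of an `Mm` illusion is decided, away from the boundary case, by whether fewer than half of the nodes are isolated. Heavy tails and disassortative mixing can make the illusion stronger [2], but they are not needed for it to occur. A 0-law above the threshold must therefore rely on a restriction on the coloring. For biased i.i.d. colorings, Theorem 3.2 gives the best possible exponent in terms of $\eta$.

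Our constructions use a minority just below one half, and their parameters are tuned to the graph model. In particular, Theorem 3.9 answers the parameter question of [1] when the local coloring may be chosen. It does not determine the range for the fixed degree threshold used there.

We leave open whether a purely degree-based coloring suffices in CSFP for every $\lambda>\lambda_c$, and whether expected degrees can be dispensed with in Theorem 3.5.

## A Omitted proofs and auxiliary material

### A.1 Proof of Lemma 3.3

We use Le Cam's coupling, under which a Bernoulli$(p)$ and a $\operatorname{Poisson}(p)$ variable differ with probability at most $p^2$.

Fix $K\ge1$ and $0<\varepsilon<1$. Call $j$ *tame* if $c_j\le K$ and $\sum_kp_{jk}^2\le\varepsilon^2$. Every edge at a tame node has probability at most $\varepsilon$. Put $t_i=\sum_{j\text{ not tame}}p_{ij}$. By Definition 2,
$$\limsup_n\frac1n\Big(\#\{j\text{ not tame}\}+\sum_it_i\Big)=\limsup_n\frac1n\sum_{j\text{ not tame}}(1+c_j)\le\delta_K, \tag{5}$$
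where $\delta_K=\mathbb E[(1+C)\mathbf 1_{\{C\ge K\}}]$ tends to 0 as $K\to\infty$.

Take distinct tame nodes $i,i'$, and expose their edges. Except with probability $(K+1)\varepsilon+t_i+t_{i'}$, they are nonadjacent, have no common neighbor, and have only tame neighbors. Let $S$ be the union of their neighborhoods, so that $\mathbb E|S|^2=O_K(1)$.

Given such an outcome, $S$ contains an edge with probability at most $\varepsilon|S|^2$. The numbers of edges from the nodes $j\in S$ to nodes outside $S\cup\{i,i'\}$ are independent. Each is within total variation distance $\varepsilon^2+(|S|+2)\varepsilon$ of $\operatorname{Poisson}(c_j)$. So, with total error $O_K(\varepsilon)+t_i+t_{i'}$, we may treat each neighbor $j$ as independently blue with probability $a^+(c_j)$.

Now apply Le Cam's coupling to the edges at $i$ and $i'$. With a further error $O(\varepsilon)$, their numbers of blue and red neighbors are four independent Poisson variables, with means $c_ib_i$, $c_i(1-b_i)$, $c_{i'}b_{i'}$ and $c_{i'}(1-b_{i'})$.

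Let $J_i=\mathbf 1_{\{i\text{ does not see red}\}}-\ell(c_i,b_i)$. We have shown that
$$|\mathbb EJ_iJ_{i'}|\le O_K(\varepsilon)+2(t_i+t_{i'}).$$
For all other pairs, use $|J_iJ_{i'}|\le1$. By (5),
$$\limsup_n\mathbb E\Big[\Big(\frac1n\sum_iJ_i\Big)^2\Big]\le O_K(\varepsilon)+4\delta_K .$$
Letting $\varepsilon\to0$ and then $K\to\infty$ proves the second claim.

The degrees of two distinct tame nodes $i,i'$ are within total variation distance $O(\varepsilon)$ of independent Poisson variables with means $c_i,c_{i'}$. The same calculation with $J_i=\mathbf 1_{\{i\text{ blue}\}}-a(c_i)$ therefore proves the first claim. ∎

### A.2 Examples of uncorrelated sequences

If $C=c$ is constant, the expression in Definition 2 is at most $\frac1n\sum_jc_j|h(c_j)-h(c)|$. This tends to 0 by uniform integrability.

For Chung–Lu graphs, uniform integrability gives $\max_jw_j=o(n)$. Thus, for fixed $K$, the numbers $w_iw_j/\sum_kw_k$ tend to 0 uniformly over the rows with $w_i\le K$. In the other rows they sum to $\sum_{i:\,w_i>K}w_i$, which is an arbitrarily small fraction of $n$ when $K$ is large. This gives condition 2, together with
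$$\frac1n\sum_{i,j}\Big|p_{ij}-\frac{w_iw_j}{\sum_kw_k}\Big|\to0,\qquad\text{and hence}\qquad\frac1n\sum_i|c_i-w_i|\to0 .$$
Condition 1 follows. Moreover, $\sum_jp_{ij}h(c_j)$ differs from $c_i\sum_jc_jh(c_j)/\sum_jc_j$ by $o(1)$ on average over $i$. So the sequence is uncorrelated.

### A.3 Proof of Lemma 3.10

Let $V$ be the node set. Choose $\Delta\ge1$ such that, with probability at least $1-\varepsilon$, the root and all its neighbors have degree at most $\Delta$. Let $H$ be the subgraph induced by the nodes of degree at most $\Delta$.

*A reference partition.* Cut space into cubes of side $s$, and let each cube define a part. Split any part with more than $K$ nodes into singletons.

The root has finitely many neighbors, so the probability that one of them lies farther away than $\sqrt s$ tends to 0 as $s\to\infty$. The fraction of a cube within distance $\sqrt s$ of its faces also tends to 0. For fixed $s$, the cube of a typical node is split with probability at most $\mathbb P(1+\operatorname{Poisson}(s^d)>K)$.

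Since $|V|/n^d\to1$ in probability, we can choose $s$ and then $K$ so that the number $Z$ of boundary nodes satisfies
$$\limsup_n\mathbb E\big[Z/|V|\big]\le\varepsilon^2/\Delta .$$
This partition uses positions, and it serves only in the analysis.

*The local rule.* We remove nodes of $H$ in rounds. Call a set $A$ of remaining nodes *good* if it is connected, $|A|\le K$, and at most $\varepsilon|A|$ edges join it to other remaining nodes.

In each round, every remaining node becomes active independently with probability $\frac12$. Suppose that an active node lies in a good set and has no other active node within distance $2K$ in $H$. It then picks at random a good set containing itself, and this set is removed as a part. Sets removed in the same round are disjoint.

After $T$ rounds, all nodes not yet in a part become singletons, including those outside $H$. The labels supply all the randomness, and each node's part is determined within distance $O(KT)$.

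*Few nodes remain.* At any stage, intersect the reference parts with the remaining nodes of $H$, and split the results into connected pieces. An edge from a piece to another remaining node starts at a boundary node of the reference partition. Hence the pieces that are not good contain at most $\Delta Z/\varepsilon$ nodes in total.

Every other remaining node lies in a good set. It is removed in the next round with probability at least $\rho=2^{-(\Delta+1)^{2K}}$. So the number $N_t$ of remaining nodes decreases in expectation by at least $\rho(N_t-\Delta Z/\varepsilon)$ in that round. Conditionally on the graph and the positions,
$$\mathbb EN_T\le\Delta Z/\varepsilon+(1-\rho)^T|V| .$$
Choose $T$ with $(1-\rho)^T\le\varepsilon$.

*Counting boundary nodes.* Each boundary node of the final partition belongs to one of three groups.

- Nodes outside $H$ and their neighbors. Their expected share is at most $\varepsilon+o(1)$.
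- Endpoints of the edges cut when a good set was removed. Their share is at most $2\varepsilon$.
- Nodes of $H$ that remain after round $T$. Their expected share is at most $2\varepsilon+o(1)$.

The total is at most $5\varepsilon+o(1)$. ∎
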